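\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LS}{\textnormal{\textsc{Ladder-Sketch}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Mon}{\mathrm{Mon}}

\title{Ladder-Sketch: Differentially Private $\ell_2$ Frequency Estimation\\ over Sliding Windows in Optimal Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sliding-window sketch summarizes the last $w$ items of a stream in little memory. We study sketches that continually release item frequencies and heavy hitters under event-level differential privacy. For an accuracy parameter $\zeta$, the \textsc{DPSW-Sketch} of Wang, Wang, and Chen is $(\varepsilon,\delta)$-private, has error $O(\zeta w)+\tilde O(\sqrt w/\varepsilon)$, and uses $\tilde O(\sqrt w/\zeta)$ space. We present \LS, which is purely $\varepsilon$-private and whose error adapts to the frequency vector $f$ of the window. For a domain of size polynomial in $w$ and constant failure probability, it uses $O(\zeta^{-1}\log w)$ words and has error
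\[
\min_{1\le p\le 2}\zeta^{1/p}\|f\|_p+O\Big(\frac{\log^{3/2}(1/\zeta)+\log w}{\varepsilon}\Big).
\]
The first term never exceeds $\zeta w$, and $p=2$ gives an $\ell_2$ guarantee. When $\zeta=w^{-c}$ for a constant $c\in(0,1)$, the space is optimal even among non-private algorithms, and the privacy term is optimal in mean square even among algorithms with unlimited memory.
\end{abstract}

\section{Introduction}

Network monitors, search engines, and telemetry services observe more events than they can store. They therefore keep small summaries, called \emph{sketches}, from which they estimate the \emph{frequency} of an item and find the most frequent items, the \emph{heavy hitters}.

The events often describe people, and a sequence of published estimates can expose a single event. Differential privacy (DP) \cite{DMNS06} under continual observation \cite{DNPR10,CSS11} prevents this by requiring that one event have little influence on the joint distribution of all answers.

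Old events also lose their relevance. In the sliding window model \cite{DGIM02}, each answer refers only to the last $w$ arrivals, so a sketch has to forget events that it never stored individually.

Several sketches meet both requirements \cite{CLSX12,Upa19,BLMZ23,WWC24}. Our starting point is the main theorem of Wang, Wang, and Chen \cite{WWC24}. For a domain of size $m$ and failure probability $\eta$, their \textsc{DPSW-Sketch} satisfies $(\varepsilon,\delta)$-DP with
\begin{equation}\label{eq:old}
\text{error } O\Big(\zeta w+\frac{\sqrt{w\log(1/\delta)}}{\varepsilon}\log\frac{wm}{\zeta\eta}\Big)
\quad\text{and space } O\Big(\frac{\sqrt w\log w}{\zeta}\log\frac{wm}{\eta}\Big).
\end{equation}
One weakness of these bounds is the factor $\sqrt w$. A deeper one, common to all of these continual-release sketches, is that the error bound ignores the data. If one item occurs $\sqrt w$ times and all others occur once, they need space polynomial in $w$ to guarantee that it is detected. Non-private sketches with an $\ell_2$ guarantee detect it in polylogarithmic space \cite{BGO14,BGLWZ18,FSW25}. To our knowledge, a private $\ell_2$ guarantee for window frequencies in polylogarithmic space has been established only for a single release \cite{BLMZ23}.

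\paragraph{Our Contributions.}
We propose \LS, which runs $O(\log w)$ levels whose resolutions double from one level to the next. Each level hashes the items into cells. A cell privately learns the name of its dominant item in successive rounds, and items found in this way are then counted individually. The rounds read disjoint parts of the stream, so their privacy costs do not add up. Fine levels learn many bits per round, which keeps the additive error small. Coarse levels learn few bits per round, which keeps the total space small. A private timer in each cell abandons searches that were led astray by expired items. Our results are as follows.
\begin{itemize}
\item \LS{} satisfies pure DP over an unbounded stream. It replaces $\zeta w$ in Eq.~\eqref{eq:old} by $\min_{p\in[1,2]}\zeta^{1/p}\|f\|_p$, makes the privacy term polylogarithmic, and uses $O(\frac1\zeta\log\frac1\eta\log(wm))$ words. The window length may be chosen at query time (Theorem~\ref{thm:main}).
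\item When $1/\zeta$, $w$, and $m$ are polynomially related and $\eta$ is constant, the space and the privacy term are simultaneously optimal up to constant factors (Corollary~\ref{cor:opt}).
\end{itemize}

\section{Related Work}

Without privacy, error $\zeta w$ over sliding windows was obtained by Arasu and Manku \cite{AM04} and, in $O(1/\zeta)$ words, by Lee and Ting \cite{LT06}. We borrow from these works the use of several resolutions and the idea of recording when a count has advanced by a fixed amount. The $\ell_2$ problem was studied in \cite{BGO14,BGLWZ18}, where candidates are first detected and then counted separately, as they are here. Feng, Swartworth, and Woodruff \cite{FSW25} brought its space down to essentially the $\Omega(\zeta^{-1}\log^2 w)$-bit lower bound of \cite{BGLWZ18}. Our search procedure is a private version of BPTree \cite{BCINWW17}, an insertion-only algorithm that learns a hashed name bit by bit with decreasing thresholds. Protecting such bits with an error-correcting code is standard in sparse recovery \cite{GLPS12}.

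Private sketches for a single release appear in \cite{ZQRAAW22,PT22,LT23}. Continual release of linear sketches, without expiration, is treated in \cite{EMMMVZ23,Hol25,PS26}. Epasto et al.\ \cite{EMMMVZ23} also find $\ell_2$ heavy hitters in insertion-only streams and estimate frequency moments over windows. The recent black-box transformation of \cite{GTZ26} needs a monotone statistic, which a window frequency is not. The closest works to ours are \cite{CLSX12,Upa19,BLMZ23,WWC24}. Under continual release, their error bounds scale with $w$, $w^{3/4}$, or $\sqrt w$ whatever the data. Blocki et al.\ \cite{BLMZ23} additionally give a one-shot algorithm for $\ell_2$ heavy hitters. Section~\ref{sec:analysis} ends with a detailed comparison.

For counting a single item, we use the binary tree mechanism \cite{DNPR10,CSS11} on top of a private partition of time, following Dwork et al.\ \cite{DNRR15}. Tight lower bounds for continual counting were recently proved by Bairaktari, Dahl, and Larsen \cite{BDL26} and by Harrison and Leeman \cite{HL26}. The optimality of our privacy term is a consequence of their results.

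\section{Preliminaries}

A stream is a sequence $s_1,s_2,\dots$ over $\mathcal E\cup\{\bot\}$, where $\mathcal E=\{0,\dots,m-1\}$ and $\bot$ marks a step without an arrival. The stream is fixed independently of the algorithm's randomness. A \emph{window} at time $t$ is an interval $W$ of at most $w$ steps that ends at $t$. We write $f_e$ for the number of occurrences of $e$ in $W$, and $f=(f_e)_{e\in\mathcal E}$. The setting of \cite{WWC24} is the case in which $\bot$ never occurs and $W$ is as long as possible.

\paragraph{Norm-Adaptive Error.}
Let $\psi(x)=\min\{x,x^2\}$ for $x\ge0$, and define
\[
\Delta=\Delta_\zeta(f)=\inf\Big\{B>0:\ \sum_{e}\psi(f_e/B)\le 1/\zeta\Big\}.
\]
Since $\psi(x)\le x^p$ for every $p\in[1,2]$,
\begin{equation}\label{eq:delta}
\Delta\le\min_{1\le p\le2}\zeta^{1/p}\|f\|_p\le\zeta w .
\end{equation}
We also use that $\lfloor x\rfloor\le\psi(x)$, that $\psi(cx)\le c^2\psi(x)$ for $c\ge1$, and that $\psi(x)=x^2$ whenever $\psi(x)<1$.

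\paragraph{Privacy Definition.}
Two streams are neighbors if they differ at one step. An algorithm is $\varepsilon$-DP if, for any two neighbors, the probabilities of any event about its whole output sequence are within a factor $\exp(\varepsilon)$. This implies $(\varepsilon,\delta)$-DP for every $\delta$. As in \cite{WWC24}, the internal state is not published.

We write $\Lap(s)$ for the distribution on the integers with $\Pr[z]\propto\exp(-|z|/s)$. A shift by one changes each probability by a factor of at most $\exp(1/s)$, and $\Ex|z|\le 2s$. By Bernstein's inequality \cite[Theorem 2.8.1]{Ver18}, a sum $Z$ of at most $n$ independent such variables satisfies, for an absolute constant $C$ and all $y>0$,
\begin{equation}\label{eq:bern}
\Pr\big[|Z|>Cs(\sqrt{ny}+y)\big]\le2\exp(-y),\qquad\text{and hence}\qquad \Ex Z^4=O(n^2s^4).
\end{equation}

\paragraph{Hashing and Codes.}
We use three known results.

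\begin{theorem}[\cite{BCINWW17}]\label{thm:chain}
There is a constant $C_0$ such that, for any fixed item sequence $x_1,\dots,x_n$ with frequency vector $v$ and any $4$-wise independent uniform signs $\sigma:\mathcal E\to\{\pm1\}$, we have $\Ex\max_{j\le n}|\sigma(x_1)+\dots+\sigma(x_j)|\le C_0\|v\|_2$.
\end{theorem}

\begin{theorem}[\cite{DHKP97}]\label{thm:perm}
For a uniformly random odd $\alpha\in[2^u]$, the map $\pi(x)=\alpha x\bmod 2^u$ permutes the $u$-bit integers. For $x\ne y$, the leading $l$ bits of $\pi(x)$ and $\pi(y)$ agree with probability at most $2^{1-l}$.
\end{theorem}

\begin{theorem}[\cite{Spi96}]\label{thm:code}
There is a constant $\varrho>0$ such that for every $d\ge1$ there is a code $\mathrm{Enc}:\{0,1\}^d\to\{\pm1\}^{\bar d}$, with $\bar d=O(d)$, that can be encoded, and decoded from any $\varrho\bar d$ errors, in $O(d)$ time and words.
\end{theorem}

If there are more errors, we let the decoder return an arbitrary $d$-bit string.

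\paragraph{Private Threshold Monitor.}
We use the following variant of AboveThreshold \cite{DR14}, with parameters $\lambda,q\in(0,1)$. A monitor $\Mon(\phi,\theta)$ has a threshold $\theta>0$ and weights $\phi:\mathcal E\to\{-1,0,1\}$. The weight of $\bot$ is always $0$. It draws a secret integer $G\ge0$ with $\Pr[G\ge j]=\exp(-\lambda j)$ and maintains the sum $X$ of the weights of the arrivals it has seen. At every step, after updating $X$, it \emph{fires} and stops with probability $P(|X|-G)$, where
\[
P(x)=\min\{1,\ q\exp(\lambda(x-\theta))\}.
\]
It may also be discarded before it fires. Put $g=\lceil\lambda^{-1}\ln(1/q)\rceil$. A firing with $|X|\le\theta$ is \emph{premature}. A monitor is \emph{well behaved} if $G\le g$ and it does not fire prematurely.

\begin{lemma}\label{lm:monitor}
(1) We have $\Pr[G>g]\le q$, and a premature firing has probability at most $q$ at each step. If $G\le g$, the monitor fires at any step with $|X|\ge\theta+2g$.
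(2) Replacing one arrival by $\bot$ changes the probability of firing at a given step, or of not firing up to a given step, by a factor of at most $\exp(3\lambda)$.
\end{lemma}
\begin{proof}
Part (1) follows from the definitions. For (2), let $x_j$ and $x'_j$ be the values of $|X|$ on the two inputs, in either order, so that $|x_j-x'_j|\le1$. The probability of firing at step $n$ is
\[
\sum_{v\ge0}\Pr[G=v]\;P(x_n-v)\prod_{j<n}\big(1-P(x_j-v)\big).
\]
Compare term $v$ for $x$ with term $v+1$ for $x'$, using $x_j-v-2\le x'_j-v-1\le x_j-v$. The first factor shrinks by $\exp(\lambda)$, the second by at most $\exp(2\lambda)$, and the others do not shrink. For the event of not firing, omit the second factor.
\end{proof}

\paragraph{Problem Formulation.}
We adopt the accuracy notions of \cite{WWC24}.

\begin{definition}
An estimate $\widehat f_e$ is a \emph{$(\xi,\eta)$-approximate frequency} if $|\widehat f_e-f_e|\le\xi$ with probability at least $1-\eta$.
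\end{definition}

\begin{definition}
A random set is a \emph{$(\xi,\eta)$-approximate set of $\gamma$-heavy hitters} if each item with $f_e\ge\gamma w+\xi$ belongs to it with probability at least $1-\eta$, and each item with $f_e<\gamma w/2-\xi$ belongs to it with probability at most $\eta$.
\end{definition}

Throughout, $w,m\ge2$, $\varepsilon\in(0,1]$, $\zeta\in[1/w,1/2]$, and $\eta\in(0,1/2]$. A word has $O(\log\frac{wm}{\varepsilon\eta})$ bits. As is customary, we count a noise value as one word and charge unit time for sampling a geometric or Laplace variable. Table~\ref{tab:notation} defines the parameters of the sketch. There, $C_1$ is a sufficiently large integer constant, and $C_2$ is a constant that is sufficiently large given $C_1$.

\begin{table}[ht]
\centering\small
\caption{Parameters. The levels are $i=0,\dots,\lceil\log_2w\rceil$.}\label{tab:notation}
\begin{tabular}{ll}
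\toprule
Symbol & Meaning\\
\midrule
$k=\lceil52^2/\zeta\rceil$;\quad $D=\lceil\log_2k\rceil+1$ & Event budget of an epoch; tree depth\\
$a=\lceil4\ln(32/\eta)\rceil$;\quad $b=C_1k$ & Number of rows; cells per row\\
$q=\eta/(64w(2ab+k))$;\quad $\Lambda=\ln(wm/\eta)$ & Monitor parameter; logarithmic factor\\
$B_0=\lceil C_2(D^{3/2}\sqrt a+a\Lambda)/\varepsilon\rceil$;\quad $B_i=2^iB_0$ & Resolution of level $i$\\
$\varepsilon_i=2^{-i/4}\varepsilon/300$;\quad $\lambda_i=\varepsilon_i/a$ & Privacy parameters of level $i$\\
$d_i=\lceil2^{-i/4}\log_2m\rceil$;\quad $R_i=\lceil(\log_2m)/d_i\rceil$ & Bits per round; number of decoding rounds\\
$\xi=26B_0$ & Additive error due to privacy\\
\bottomrule
\end{tabular}
\end{table}

\section{The Ladder-Sketch Framework}

Section~\ref{sec:alg} describes the sketch and its queries. Section~\ref{sec:analysis} proves its privacy, accuracy, and complexity bounds.

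\subsection{Algorithm Description}\label{sec:alg}

A new \emph{instance} of the sketch starts every $w$ steps and runs for $2w$ steps. Each arrival is thus seen by at most two instances, and every window lies within the oldest running instance, which answers the queries. The levels of an instance use independent randomness and never interact. We describe one level and drop the subscript $i$. Its monitors use the parameters $\lambda$ and $q$.

\paragraph{Sketch Construction.}
For each row $r\in[a]$, the level independently draws a universal hash function $h_r:\mathcal E\to[b]$ and $4$-wise independent signs $\sigma_r$. These are never redrawn. The \emph{cell} $(r,v)$ receives the items $x$ with $h_r(x)=v$. The level has three kinds of components.

\emph{Timers.} Each cell runs a monitor with threshold $3B$, called its timer. Its weights are $\sigma_r(x)$ for the items of the cell and $0$ otherwise. To \emph{reset} a cell is to replace its timer and its search by new ones. A cell is reset whenever its timer fires.

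\emph{Searches.} A search draws a fresh permutation $\pi$ from Theorem~\ref{thm:perm} with $u=dR$. Write $\pi_j(x)$ for the $j$-th group of $d$ bits of $\pi(x)$, starting from the leading bit. The search builds a string $z$, initially empty, in rounds with thresholds
\[
\theta_j=\frac B{16}\Big(\Big(\frac34\Big)^j+\frac1R\Big)\quad(1\le j\le R),\qquad \theta_{R+1}=B.
\]
In round $j$, an item $x$ of the cell is \emph{active} if $z$ is a prefix of $\pi(x)$. The round draws fresh $4$-wise independent signs $\tau$. It runs a monitor with threshold $\theta_j$, weight $\tau(x)$ on active items, and weight $0$ elsewhere.

If $j\le R$, the round also keeps counters $X_0,\dots,X_{\bar d}$, initially zero. An active arrival $x$ adds $\tau(x)c_l(x)$ to $X_l$, where $c_0(x)=1$ and $(c_1(x),\dots,c_{\bar d}(x))=\mathrm{Enc}(\pi_j(x))$. Thus $X_0$ is the sum kept by the monitor. When the monitor fires, the search computes $\widetilde X_l=X_l+\Lap((\bar d+1)/\lambda)$ with independent noise. It decodes the word $(\operatorname{sgn}(\widetilde X_0\widetilde X_l))_{l=1}^{\bar d}$, where $\operatorname{sgn}0=1$, appends the result to $z$, and starts round $j+1$.

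In round $R+1$, only $x=\pi^{-1}(z)$ can be active. When this round's monitor fires, the search \emph{finishes}. If $x\in\mathcal E$ and $x$ has no tracker, then $x$ is \emph{promoted}, that is, given a tracker.

\emph{Trackers.} The tracker of $x$ cuts the time after the promotion into \emph{segments}. Each segment has its own monitor $\Mon(\mathbf 1_{\{x\}},B)$ and is \emph{closed} when that monitor fires. On closing segment $j$, the tracker stores its endpoints, the exact count of $x$ in segments $1,\dots,j$, and the noisy count
\begin{equation}\label{eq:tree}
y_j=y_{j^-}+(\text{occurrences of $x$ in segments }j^-+1,\dots,j)+\Lap(D/\varepsilon_i).
\end{equation}
Here $y_0=0$, and $j^-$ is $j$ with its lowest nonzero binary digit cleared.

Promotions and closings are called \emph{events}. The level works in \emph{epochs}, each of which ends once it has more than $k$ events. Algorithm~\ref{alg:build} gives the order of operations. A component created during a step sees arrivals from the next step on.

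\begin{algorithm}[ht]
\small
\caption{\LS{} Construction (one level of one instance)}\label{alg:build}
\begin{algorithmic}[1]
\State Draw $h_r,\sigma_r$ for all $r\in[a]$, reset all cells, and begin the first epoch
\For{each of the $2w$ steps $t$ of the instance}
  \State Add $s_t$ to the running monitors and counters, and let each monitor decide whether to fire
  \State For each tracker whose monitor fired, close its segment and open the next one
  \State For each search whose monitor fired, advance to the next round or finish
  \State Reset each cell whose timer fired
  \If{the epoch has more than $k$ events}
    \State Keep the closed segments of this epoch and delete those of earlier epochs
    \State Discard all trackers, reset all cells, and begin a new epoch
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

At the start of any step there are at most $k$ trackers, and so at most $2ab+k$ monitors. An epoch closes at most $2k$ segments, which belong to at most $k$ items, and a tracker closes at most $k$. Consequently, a segment contributes to at most $D$ of the sums in Eq.~\eqref{eq:tree}, and each $y_j$ contains at most $D$ noise variables.

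\paragraph{Query Processing.}
Consider an item $e$, a window $W$, and a level $i$. In each of the two stored epochs, the closed segments of $e$ that lie entirely in $W$ have consecutive indices $j'+1,\dots,j$. That epoch contributes $y_j-y_{j'}$, or $0$ if there is no such segment. Let $\widetilde f^{(i)}_e$ be the sum of the two contributions. The answers to frequency and heavy-hitter queries are
\begin{equation}\label{eq:query}
\widehat f_e=\max\Big\{0,\ \max_i\big(\widetilde f_e^{(i)}-B_i\big)\Big\},
\qquad
\widehat{\mathcal H}_\gamma=\{e:\widehat f_e\ge\gamma w/2\}.
\end{equation}
Apart from noise, every level underestimates $f_e$. Taking the maximum therefore selects a good level without estimating any norm.

\subsection{Theoretical Analysis}\label{sec:analysis}

We begin with privacy.

\begin{lemma}\label{lm:privacy}
\LS{} is $\varepsilon$-DP, for any number of queries at any times.
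\end{lemma}
\begin{proof}
Let the \emph{transcript} up to a given time consist of all hash functions, signs, and permutations, all firing times, and all noisy values $\widetilde X_l$ and $y_j-y_{j^-}$. Every answer is a function of the transcript, so it suffices to compare the probabilities of one transcript.

The transcript determines the weights of each monitor and the steps during which it runs. It also determines the weights and the time interval of the sum behind each noisy value. The offsets $G$ are independent, and each influences the execution only through the decisions of its own monitor. The probability of the transcript is therefore a product of three kinds of factors: the probabilities of the random functions, which do not depend on the stream; one factor for each monitor, of a form covered by Lemma~\ref{lm:monitor}(2); and one Laplace probability for each noisy value.

Replace one arrival $x$ by $\bot$. A factor changes only if its interval contains that step and it gives $x$ a nonzero weight. Fix an instance and a level $i$. In each row, the affected factors belong to one timer, at most one round monitor, and at most $\bar d+1$ noisy counters. Their product changes by a factor of at most $\exp(3\lambda_i+3\lambda_i+\lambda_i)$. In addition, at most one segment monitor and $D$ sums in Eq.~\eqref{eq:tree} are affected. The logarithm of the total change is at most $7a\lambda_i+3\lambda_i+\varepsilon_i\le11\varepsilon_i$.

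Two instances see the arrival, and replacing one item by another amounts to two changes through $\bot$. The privacy loss is thus at most $44\sum_i\varepsilon_i\le44\cdot6.3\,\varepsilon/300<\varepsilon$.
\end{proof}

We turn to accuracy. Fix a window $W$ ending at time $t$ and an item $e$. In the next two lemmas, we also fix a level that satisfies
\begin{equation}\label{eq:light}
\sum_x\psi(f_x/B)\le k .
\end{equation}
At level $i$ we have $R=O(2^{i/4})$, $R\bar d=O(\Lambda)$, and $\ln(1/q)=O(\Lambda)$. Hence both $Rg$ and $R^2(\bar d+1)/\lambda$ are $O(2^{i/2}a\Lambda/\varepsilon)=O(B/C_2)$. For large $C_2$, this gives
\begin{equation}\label{eq:slack}
2g+1\le\frac B{24R},\qquad \frac{R^2(\bar d+1)}{\lambda}\le\frac B{C_1}.
\end{equation}

Call an item $x\ne e$ a \emph{rival} in row $r$ if $h_r(x)=h_r(e)$. The row is \emph{clean} if the rivals satisfy $\sum f_x^2\le4B^2/C_1$ and, over every subinterval of $W$, the signs $\sigma_r$ of their arrivals sum to at most $B/2$ in absolute value. This property depends only on $h_r$ and $\sigma_r$.

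Next, consider a search in the cell of $e$ whose first step lies in $W$. Imagine that all its randomness is drawn in advance and that it runs until time $t$ without being discarded. In round $j\le R$, let $U_l$ be the largest absolute contribution that the rivals make to $X_l$ over any interval that starts with the round and ends by time $t$, plus the absolute value of the Laplace variable for $X_l$. Counter $l$ is \emph{bad} if $U_l>\theta_j/3$. The round is \emph{spoiled} if counter $0$ is bad or more than $\varrho\bar d$ of the others are bad. The search is \emph{lucky} if no round that it enters with $z$ a prefix of $\pi(e)$ is spoiled. A search whose first step is after $t$ counts as lucky.

\begin{lemma}\label{lm:search}
(1) The rows are clean independently, each with probability at least $1/2$.
(2) Given a clean row and a first step in $W$, a search in the cell of $e$ is lucky with probability at least $1/2$ over its own randomness.
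(3) Suppose that all monitors of the level are well behaved. Then, up to time $t$, such a lucky search sees fewer than $2B$ occurrences of $e$ and is not discarded by its timer before it finishes. When it finishes, $e$ has a tracker.
\end{lemma}
\begin{proof}
(1) By Eq.~\eqref{eq:light}, the sum of $\psi(f_x/B)$ over the rivals has expectation at most $k/b=1/C_1$. With probability at least $3/4$ it is at most $4/C_1<1$, and then it equals $\sum f_x^2/B^2$. Given such an $h_r$, Theorem~\ref{thm:chain} and Markov's inequality show that the rivals' signed sum exceeds $B/4$ in absolute value on some prefix of $W$ with probability at most $8C_0/\sqrt{C_1}\le1/4$. Every subinterval is a difference of two prefixes.

(2) Let $F_j$ be the sum of $f_x^2$ over the rivals $x$ for which $\pi(x)$ and $\pi(e)$ share their leading $(j-1)d$ bits. Theorem~\ref{thm:perm} gives $\Ex F_j\le2^{2-j}\cdot4B^2/C_1$, so $\Ex\sqrt{F_j}\le4\cdot2^{-j/2}B/\sqrt{C_1}$.

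Condition on $\pi$ and on the earlier rounds, and suppose that round $j$ is entered with a correct prefix. Its starting step is now fixed. For each $l$, the signs $\tau(x)c_l(x)$ are uniform and $4$-wise independent. By Theorem~\ref{thm:chain},
\[
\Ex U_l\le\mu_j:=C_0\sqrt{F_j}+2(\bar d+1)/\lambda .
\]
Each counter is thus bad with probability at most $3\mu_j/\theta_j$. Applying Markov's inequality to the number of bad counters, the round is spoiled with probability at most $3(1+1/\varrho)\mu_j/\theta_j$. Now average over $\pi$ and sum over $j$, using $\theta_j\ge(3/4)^jB/16$ for the first term of $\mu_j$ and $\theta_j\ge B/(16R)$ for the second. The search is unlucky with probability at most
\[
3\Big(1+\frac1\varrho\Big)\left(\frac{64C_0}{\sqrt{C_1}}\sum_{j\ge1}\Big(\frac4{3\sqrt2}\Big)^j+\frac{32R^2(\bar d+1)}{\lambda B}\right).
\]
The series converges. By Eq.~\eqref{eq:slack}, the bound is at most $1/2$ for large $C_1$.

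(3) Suppose inductively that round $j\le R$ is entered with a correct prefix, and let $n$ be the number of occurrences of $e$ seen so far in the round. Counter $0$ is not bad, so $\big||X_0|-n\big|\le\theta_j/3$. The monitor fires at the latest when $n$ reaches $\frac43\theta_j+2g$. By Eq.~\eqref{eq:slack}, $n\le2\theta_j$ throughout the round. When the monitor fires, $|X_0|>\theta_j$, and so $n>\frac23\theta_j$. Every counter that is not bad then has $\operatorname{sgn}\widetilde X_l=\tau(e)c_l(e)$. The decoder receives $\mathrm{Enc}(\pi_j(e))$ with at most $\varrho\bar d$ errors, and the prefix remains correct.

In round $R+1$, the only active item is $e$, and the monitor sees at most $B+2g$ of its occurrences. Since $\sum_{j\le R}\theta_j\le B/4$, the whole search sees at most $B/2+B+2g<2B$ of them. The timer was created together with the search. As the row is clean, the timer's sum stays below $2B+B/2<3B$ in absolute value while the search runs, so the timer does not fire.
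\end{proof}

Let $N_i$ be the exact number of occurrences of $e$ in those closed segments of $e$ that are stored at level $i$ and lie entirely in $W$. These segments are disjoint, so $N_i\le f_e$ always. We say that level $i$ \emph{covers} $e$ if $N_i\ge f_e-24B_i$.

\begin{lemma}\label{lm:cover}
A level that satisfies Eq.~\eqref{eq:light} covers $e$ with probability at least $1-\eta/8$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:monitor}(1), all monitors of the level are well behaved except with probability $2q\cdot2w(2ab+k)=\eta/16$. We bound two further failure events, without conditioning on the behavior of the monitors.

For the first, consider in each row the timer of the cell of $e$ that is running at the first step of $W$. Condition on the execution before $W$, including all $h_r$ and $\sigma_r$, and on all the randomness of these $a$ timers. This fixes the step at which each of them would fire if it were never discarded. Reserve independent randomness for the search that this firing would start, counting that search as lucky if the timer would not fire before $t$. The first failure event is that none of these searches is a lucky search in a clean row. By Lemma~\ref{lm:search}(2), its conditional probability is at most $2^{-M}$, where $M$ is the number of clean rows. By Lemma~\ref{lm:search}(1), $\Ex2^{-M}\le(3/4)^a\le\eta/32$.

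For the second, consider the first epoch that begins in $W$, if there is one, and condition on the execution before it. That epoch starts $a$ searches with fresh randomness in the cells of $e$. The event that none of them is a lucky search in a clean row again has probability at most $\eta/32$. The three failure probabilities sum to at most $\eta/8$. Assume that no failure occurs.

We claim that no completed epoch lies inside $W$. Each event of an item $x$ follows more than $B$ occurrences of $x$, seen either by the last round of a search or by a segment. Within an epoch, these intervals are disjoint for distinct events of $x$. An epoch inside $W$ thus has at most $\sum_x\lfloor f_x/B\rfloor\le k$ events by Eq.~\eqref{eq:light}, which proves the claim. It follows that $W$ is contained in the two stored epochs and that at most one epoch begins in $W$.

Fix a stored epoch. We count its occurrences of $e$ in $W$ that arrive while $e$ has no tracker. If the epoch begins in $W$, there are fewer than $2B$ by Lemma~\ref{lm:search}(3). Otherwise, take the clean row provided by the absence of the first failure event. The sum of its timer has absolute value below $3B+2g$ just before $W$, and this remains true until the timer fires. The rivals move the sum by at most $B/2$ within $W$. The timer therefore sees at most $2(3B+2g)+B/2+1\le7B$ occurrences of $e$ in $W$. Its firing starts a lucky search, which sees fewer than $2B$ more. The count is at most $9B$ in both cases, including when the epoch or the window ends earlier.

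Any other occurrence in this epoch that $N_i$ misses belongs to the segment that crosses the left end of $W$ or to the last, unclosed segment. Each of these has at most $B+2g\le\frac32B$ occurrences. So each of the two epochs loses at most $12B$.
\end{proof}

Combining the levels gives the error bound.

\begin{lemma}\label{lm:freq}
For every window and item, with probability at least $1-\eta$,
\begin{equation}\label{eq:error}
0\le f_e-\widehat f_e\le\max\{\Delta,\xi\}.
\end{equation}
For a given window, Eq.~\eqref{eq:error} holds for all items together with probability at least $1-k\eta$. Moreover, $\Ex(\widehat f_e-f_e)^2=O(\Delta^2+\xi^2)$.
\end{lemma}
\begin{proof}
Put $Z_i=\widetilde f^{(i)}_e-N_i$ and $Y=\max\{0,\max_i(|Z_i|-B_i)\}$. By Eq.~\eqref{eq:query}, every level $i$ that covers $e$ gives
\begin{equation}\label{eq:sandwich}
f_e-26B_i-Y\le\widehat f_e\le f_e+Y .
\end{equation}
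The noise in Eq.~\eqref{eq:tree} never influences a decision of Algorithm~\ref{alg:build}. Conditioned on all other randomness, $Z_i$ is therefore a signed sum of at most $4D$ independent $\Lap(D/\varepsilon_i)$ variables. Apply Eq.~\eqref{eq:bern} with $y=a+i$. The deviation there is $O\big(2^{i/4}(i+1)(D^{3/2}\sqrt a+Da)/\varepsilon\big)$, which is at most $B_i$ because $D=O(\Lambda)$ and $C_2$ is large. Hence
\begin{equation}\label{eq:noise}
\Pr[|Z_i|>B_i]\le2\exp(-a-i),\qquad \sum_i2\exp(-a-i)\le\eta/8 .
\end{equation}

Let $i^*$ be the lowest level with $52B_{i^*}\ge\Delta$. It exists since $\Delta\le w$, and it satisfies $26B_{i^*}\le\max\{\Delta,\xi\}$. Every level $i\ge i^*$ satisfies Eq.~\eqref{eq:light}, because
\[
\sum_x\psi(f_x/B_i)\le52^2\sum_x\psi\big(f_x/(52B_i)\big)\le52^2/\zeta\le k.
\]
By Lemma~\ref{lm:cover} and Eq.~\eqref{eq:noise}, with probability at least $1-\eta/4$ we have $Y=0$ and level $i^*$ covers $e$. Then Eq.~\eqref{eq:sandwich} implies Eq.~\eqref{eq:error}.

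For the second claim, at most $2k$ items have stored closed segments at any one level, and $Z_i=0$ for all others. Since Eq.~\eqref{eq:noise} holds conditionally, $Y=0$ for all items except with probability $k\eta/4$. As $\widehat f_e\ge0$, coverage is needed only for items with $f_e>\Delta$. By the definition of $\Delta$ there are at most $1/\zeta\le k$ of them, so they add at most $k\eta/8$ to the failure probability.

For the last claim, let $J$ be the lowest level at or above $i^*$ that covers $e$. The top level always covers $e$, since its resolution is at least $w$. The levels are independent, so $\Pr[J\ge i^*+j]\le16^{-j}$ and $\Ex B_J^2=O(B_{i^*}^2)$. By Eq.~\eqref{eq:bern}, $\Ex Z_i^4=O(D^6/\varepsilon_i^4)=O(2^iB_0^4)$. Thus $\Ex Y^2\le\sum_i\Ex Z_i^4/B_i^2=O(B_0^2)$. Applying Eq.~\eqref{eq:sandwich} at level $J$ completes the proof.
\end{proof}

The guarantee for heavy hitters follows directly.

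\begin{lemma}\label{lm:hh}
For every $\gamma\ge2\zeta$, the set $\widehat{\mathcal H}_\gamma$ is a $(\xi,\eta)$-approximate set of $\gamma$-heavy hitters.
\end{lemma}
\begin{proof}
Suppose that Eq.~\eqref{eq:error} holds for $e$. If $f_e\ge\gamma w+\xi$, then $\widehat f_e\ge\gamma w-\zeta w\ge\gamma w/2$ by Eq.~\eqref{eq:delta}. If $f_e<\gamma w/2$, then $\widehat f_e\le f_e<\gamma w/2$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $w,m\ge2$, $\varepsilon\in(0,1]$, $\zeta\in[1/w,1/2]$, and $\eta\in(0,1/2]$. With
\[
\xi=O\Big(\frac1\varepsilon\Big(\log^{3/2}\frac1\zeta\,\sqrt{\log\frac1\eta}+\log\frac1\eta\,\log\frac{wm}\eta\Big)\Big),
\]
the following hold on streams of any length.
\begin{enumerate}
\item \LS{} is $\varepsilon$-differentially private.
\item For every window of length at most $w$ and every item, it returns a $(\Delta+\xi,\eta)$-approximate frequency, where $\Delta\le\min_{p\in[1,2]}\zeta^{1/p}\|f\|_p\le\zeta w$. The root mean squared error is $O(\Delta+\xi)$. The error is at most $\Delta+\xi$ for all items together with probability $1-O(\eta/\zeta)$.
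\item For every $\gamma\ge2\zeta$, it returns a $(\xi,\eta)$-approximate set of $\gamma$-heavy hitters.
\item It uses $O(\frac1\zeta\log\frac1\eta\log(wm))$ words and $O(\log\frac1\eta\log(wm))$ expected amortized time per update. A frequency query takes $O(\log w\log\frac1\zeta)$ expected time, and a heavy-hitter query takes $O(\frac1\zeta\log w)$ expected time.
\end{enumerate}
\end{theorem}
\begin{proof}
Items 1--3 are Lemmas~\ref{lm:privacy}, \ref{lm:freq}, and~\ref{lm:hh}, together with Eq.~\eqref{eq:delta}.

For the space, each random function takes $O(1)$ words, so a cell of level $i$ takes $O(d_i)$ words. Each tracker and each stored segment takes $O(1)$ words. Level $i$ thus uses $O(abd_i)$ words, and $\sum_id_i=O(\log m+\log w)$.

For the update time, an arrival changes $a$ cells and at most one tracker at level $i$. The tracker is found in a hash table, so this costs $O(ad_i)$. The other monitors need not be visited, because a monitor's firing probability is constant while its sum is unchanged. When a monitor is created or changed, we draw its geometric waiting time and file it under the resulting step in a hash table of doubly linked lists, removing its previous entry.

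Handling a firing costs $O(\log m)$, which includes inverting $\pi$ by Euclid's algorithm. If the firing is not premature, its monitor has been changed more than $B_i/(16R_i)=\Omega(\log m)$ times, and these changes pay for it. Starting an epoch costs $O(abd_i)$, or $O(ad_i)$ per event of the preceding epoch. An event that is not premature is charged to an arrival in its segment or, for a promotion, to the item's first arrival in the epoch. Each arrival is charged at most twice. The expected number of premature firings is at most $q(2ab+k)\le1/w$ per level and step, which is negligible. Starting an instance costs $O(ak\log(wm))$ once every $w$ steps, and $k=O(w)$. Summing over the levels gives the update time.

A frequency query performs one lookup and one binary search among at most $k$ segments for each level and stored epoch. A heavy-hitter query computes all nonzero estimates in one pass over the $O(k\log w)$ stored segments.
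\end{proof}

\paragraph{Comparison with Existing Private Sketches.}
Suppose that $\eta\ge w^{-O(1)}$. Relative to Eq.~\eqref{eq:old}, Theorem~\ref{thm:main} removes $\delta$, reduces the factor $\sqrt{w\log(1/\delta)}$ in the error to $O(\log w)$, and saves a factor $\Omega(\sqrt w)$ in space. The update time does not increase, although our bound holds in expectation. Both query bounds lose their factor $\sqrt w$, and heavy-hitter queries no longer scan the domain.

The main gain over all of \cite{CLSX12,Upa19,BLMZ23,WWC24} is the data-dependent term $\Delta$ under continual release. If $\|f\|_2=O(\sqrt w)$, a constant $\zeta$ already gives error $O(\sqrt w)+\xi$ in polylogarithmic space. For error $\tilde O(\sqrt w)$, Eq.~\eqref{eq:old} needs $\tilde\Theta(w)$ space, and the continual algorithm of \cite{BLMZ23} needs $\tilde\Theta(\sqrt w)$.

Finally, suppose that $m$ and the stream length are polynomial in $w$. The one-shot $(\varepsilon,\delta)$-DP algorithm of \cite{BLMZ23} has error $O(\alpha\|f\|_2)$ with high probability, using $O(\alpha^{-6}\log^7w)$ bits and assuming $\varepsilon=\Omega(\log w/(\alpha^3\sqrt w))$. With $\zeta=\alpha^2$, \LS{} has error $\alpha\|f\|_2+O(\varepsilon^{-1}\log^2w)$ for all items and all times with high probability, using $O(\alpha^{-2}\log^3w)$ bits under pure DP. Their algorithm also estimates $\|f\|_2$ in order to prune its list, which ours does not do.

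\section{Lower Bounds}

We first show that the $\ell_2$ guarantee requires the space we use, even without privacy and for a single window length. Layers of geometrically varying weight are standard in such arguments \cite{DGIM02,BGLWZ18}. We encode the information in the positions of items, so that one frequency query with constant success probability suffices.

\begin{theorem}\label{thm:space}
Let $\zeta\le1/320$, $m\ge3w$, $\xi'\ge0$, and $\rho=\lceil\sqrt{\zeta w}+\xi'\rceil\le\zeta w/2$. An algorithm that returns a $(\sqrt\zeta\|f\|_2+\xi',\frac1{10})$-approximate frequency for every item and every window of length $w$ uses $\Omega(\frac1\zeta\log\frac1\zeta\log\frac{\zeta w}\rho)$ bits.
\end{theorem}
\begin{proof}
In the augmented index problem, Alice holds $n$ bits. Bob holds an index and all bits before it, and must output the indexed bit after one message from Alice. Error at most $1/3$ requires $\Omega(n)$ bits, even with shared randomness \cite{MNSW98,BJKK04}.

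Let $K=\lfloor1/(160\zeta)\rfloor$, $\ell=\lfloor\log_2K\rfloor$, $J=\lfloor\log_2(\zeta w/\rho)\rfloor$, and $n=KJ\ell$. By adding a shared random mask, we may assume that Alice's bits are uniform. She reads them as $\ell$-bit numbers $v_{j,x}$ for $j\in[J]$ and $x\in[K]$, with the leading bit first. Each pair $(j,x)$ is a distinct item.

Alice writes layers $J,J-1,\dots,1$ in this order. Layer $j$ has $2^\ell$ consecutive slots of length $20\rho_j$, where $\rho_j=2^{j+2}\rho$. She puts $\rho_j$ copies of item $(j,x)$ in slot $v_{j,x}$, omitting the item if that slot is already full. The layers have total length at most $40K\rho_J\le160K\zeta w\le w$. Every unused position up to $2w$ receives a filler item specific to that position. At most $KJ+2w\le m$ items are needed. Alice runs the algorithm for $w$ steps and sends its state.

Bob's bit belongs to some $v_{j,x}$ whose higher bits he knows. He therefore only has to decide whether $v_{j,x}\ge v$ for a known $v$. He supplies fillers until the window begins exactly at slot $v$ of layer $j$, and queries $(j,x)$. Its slot is chosen by fewer than $2$ other items in expectation, so it was omitted with probability at most $1/10$. Otherwise, its frequency is $\rho_j$ if $v_{j,x}\ge v$ and $0$ if not. The layers above $j$ have expired, so $\|f\|_2^2\le w+\frac43K\rho_j^2$ and
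\[
\sqrt\zeta\|f\|_2+\xi'\le\rho+\rho_j/10<\rho_j/2 .
\]
Bob thus errs with probability at most $1/5$, and the state has $\Omega(KJ\ell)$ bits.
\end{proof}

For the privacy term, we use the following known result.

\begin{theorem}[{\cite[Theorem 1]{HL26}; see also \cite{BDL26}}]\label{thm:HL}
Let $\varepsilon\in(0,1]$, and let $\varepsilon n$ exceed an absolute constant. Every $\varepsilon$-DP mechanism for the $n$ prefix sums of a binary string has mean squared error $\Omega(\varepsilon^{-2}\log^3(\varepsilon n))$ for some input and prefix. It also has expected maximum error $\Omega(\varepsilon^{-1}\log^2(\varepsilon n))$ for some input.
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $\zeta=w^{-c}$ for a constant $c\in(0,1)$, let $3w\le m\le w^{O(1)}$, and let $(\log w)^{-O(1)}\le\varepsilon\le1$.
\begin{enumerate}
\item For $\eta=1/10$, \LS{} uses $O(\zeta^{-1}\log w)$ words and has root mean squared error $O(\Delta+\varepsilon^{-1}\log^{3/2}w)$. Any algorithm with the guarantees of Theorem~\ref{thm:main}(2) needs $\Omega(\zeta^{-1}\log w)$ words. No $\varepsilon$-DP algorithm has root mean squared error $O(\Delta)+o(\varepsilon^{-1}\log^{3/2}w)$ on all windows.
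\item For $\eta=w^{-2}$, \LS{} has $\xi=O(\varepsilon^{-1}\log^2w)$. No $\varepsilon$-DP algorithm has error $O(\Delta)+o(\varepsilon^{-1}\log^2w)$ on all windows at this failure probability.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. In Theorem~\ref{thm:space} we have $\rho=O(\sqrt{\zeta w})$, so $\Omega(\zeta^{-1}\log^2w)$ bits are necessary, while a word has $O(\log w)$ bits.

For the error bounds, let $n=\lfloor1/(\varepsilon\zeta)\rfloor$, which is at most $w$ for large $w$. Use a binary string of length $n$ as the stream. Each prefix is a window with $\Delta\le\zeta n\le1/\varepsilon$, and the frequency of item $1$ is the prefix sum. Since $\log(\varepsilon n)=\Theta(\log w)$, the first part of Theorem~\ref{thm:HL} gives the first claim. For the second, clip the answers to $[0,n]$. Some answer fails with probability at most $n\eta$, which adds at most $n^2\eta\le1$ to the expected maximum error. The second part of Theorem~\ref{thm:HL} now applies.
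\end{proof}

The hard instances for the privacy term are windows that contain few items. On windows where $\Delta\ge\xi$, Eq.~\eqref{eq:error} shows that the privacy term does not affect our error bound.

\section{Conclusion}

We presented \LS, a purely private sketch that continually releases sliding-window frequencies with an $\ell_p$ guarantee for all $p\in[1,2]$ at once. Its additive error is polylogarithmic. For polynomially related parameters and constant failure probability, it matches both the non-private space lower bound and the lower bound for private counting.

Our results are asymptotic: we have not optimized the constants or evaluated the sketch experimentally. It remains open whether the factor $\log\frac1\eta$ in the space is necessary, and whether the term $\log\frac1\eta\log\frac{wm}\eta$ in $\xi$, which dominates for constant $\zeta$, can be reduced.

\end{document}
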